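# Perfect Multilinguality Is Cheap Only at the First Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilingual embedding space should order a mixed-language pool of results by meaning, whatever language each result is in. Bafna et al. (2026) show that a *perfect multilingual* space for $L$ languages needs only $O(\log L)$ dimensions beyond its concept space. Across languages, however, their conditions control only the first rank: translations of the query come first. This paper asks what it costs to get the first $k$ ranks right. For $N$ concepts, we prove that the worst-case dimensionality is
$$\Theta\big(N+\max\{1,\,N^{1/3}(k-1)^{2/3}\}\log L\big)$$
for all $N$, $k$ and $L$. Low-dimensional semantics do not remove the cost. There are $D$-dimensional concept spaces on which two languages fit in $D+1$ dimensions for the first rank but need $2^{\Omega(D)}$ for the second. For the full ranking, every concept space without ties needs $\Theta(N\log L)$ dimensions.

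## 1 Introduction

The *curse of multilinguality* is the loss of quality observed when a model of fixed capacity covers more languages (Conneau et al., 2020). Bafna et al. (2026) ask whether the geometry of embedding spaces forces this loss. They call a space perfect if each language reproduces the similarity rankings of a reference concept space, and each point is closer to its translations than to any other concept. By appending a language offset to each concept vector, they fit $7000$ languages into $30$ extra dimensions.

Suppose we search such a space with the English query *dog*. The conditions guarantee that German *Hund* precedes *wolf*, and that *wolf* precedes *cat*. They do not guarantee that Spanish *lobo* (wolf) precedes *cat*. Language offsets can reverse this last comparison, because they penalize every result outside the language of the query. Is this a defect of one construction, or is language-neutral ranking inherently expensive?

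We formulate *alignment to depth $k$*, which asks that the $k$ concepts nearest to a query be ranked correctly in all languages at once. Depth $1$ is exactly the condition of Bafna et al. We then prove three results.

First, we determine the worst-case dimensionality at every depth, up to constants. The coefficient of $\log L$ is constant at depth $1$, jumps to $N^{1/3}$ at depth $2$, and grows to $N$ at full depth. Second, depth $2$ can already require dimensionality exponential in that of the concept space, with only two languages. Third, at full depth the cost is unavoidable on every concept space without ties. With the constants behind the figure of $30$ extra dimensions, a million concepts need more than $50{,}000$ dimensions.

## 2 Background

**Dimensionality bounds on embedding spaces.** Weller et al. (2025) and Bangachev et al. (2026) bound the dimension needed to realize relevance patterns with a margin. Agarwal et al. (2026) prove an exponential separation between single-vector and multi-vector retrieval. In these works the relevance pattern itself is hard to embed. In our Theorems 2 and 3 the rankings may come from a low-dimensional space, and the cost arises from the additional languages. The closest work is Bafna et al. (2026), whose model we use. We know of no earlier bound in that model beyond depth $1$.

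**Language bias in retrieval.** Roy et al. (2020) define strong alignment for binary relevance in a multilingual pool. They observe that their best-aligned model loses monolingual quality, and ask whether alignment always has a cost. Language-neutral ranking is an explicit goal of later empirical work (Yang et al., 2025; Jang et al., 2026). We study the capacity that this goal requires.

**Order-preserving embeddings.** Any ordering of the pairs of $N$ points can be realized in $N$ dimensions, and some orderings need $\Omega(N)$ (Reiterman et al., 1989; Bilu and Linial, 2005). The additive term $N$ in our worst-case lower bound is this known phenomenon. From the same literature we take the use of a complete bipartite pattern to force small similarity gaps. Our other tools are random colouring with deletion of conflicts (Molloy and Reed, 2002), spectral sparsification (Batson et al., 2012), Gaussian comparison, and Fourier analysis on the Hamming scheme (Delsarte, 1973).

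## 3 Multilinguality Conditions for Mixed-Language Ranking

**Preliminaries.** Let $\mathcal C$ be a set of $N$ concepts. A concept space $Z$ consists of distinct unit vectors $z_c\in\mathbb R^{D_Z}$. A multilingual space $X$ for $L\ge2$ languages consists of unit vectors $x_{c,\ell}\in\mathbb R^d$. Similarity means inner product. Define
$$\operatorname{rank}_c(a)=|\{b\in\mathcal C:\langle z_c,z_b\rangle\ge\langle z_c,z_a\rangle\}|.$$
Thus $\operatorname{rank}_c(c)=1$, and at most $k$ concepts have rank at most $k$. We call $Z$ *tie-free* if, for each $c$, these ranks are distinct. We write $I$ for the identity matrix, $J$ for the all-ones matrix, and $\preceq$ for the positive semidefinite order.

**Monolingual structure.** We keep this condition of Bafna et al. unchanged.

> **Definition 1.** $X$ has *monolingual structure* if, for every language $\ell$ and all concepts $a,b,a',b'$,
> $$\langle z_a,z_b\rangle\le\langle z_{a'},z_{b'}\rangle\iff\langle x_{a,\ell},x_{b,\ell}\rangle\le\langle x_{a',\ell},x_{b',\ell}\rangle .$$

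Equivalently, $\langle x_{a,\ell},x_{b,\ell}\rangle=f_\ell(\langle z_a,z_b\rangle)$ for a strictly increasing function $f_\ell$ on the similarities that occur in $Z$.

**Cross-lingual alignment.** A highly ranked concept should precede every less similar concept, in any combination of languages.

> **Definition 2.** $X$ is *aligned to depth $k$* if, whenever $\operatorname{rank}_c(a)\le k$ and $\langle z_c,z_a\rangle>\langle z_c,z_b\rangle$,
> $$\langle x_{c,\ell},x_{a,m}\rangle>\langle x_{c,\ell},x_{b,m'}\rangle\qquad\text{for all languages }\ell,m,m'.$$

For $k=1$ the only choice is $a=c$, which gives the alignment condition of Bafna et al.

**Non-degeneracy.** A family of vectors has *resolution* $\gamma$ if any two of its members have similarity below $\gamma$. As in Bafna et al., we fix $\gamma_X\in(0,1)$ and require $X$ to have resolution $\gamma_X$. Put $\tau=1-\gamma_X$. Any two points of $X$ are then at squared distance more than $2\tau$.

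This explains why offsets fail beyond the first rank. Let $x_{c,\ell}=(z_c\oplus u_\ell)/\sqrt2$ with unit offsets $u_\ell$. Non-degeneracy gives every foreign-language result a penalty greater than $\tau$. Two concepts whose reference similarities to the query differ by at most $2\tau$ are therefore misordered for some choice of languages.

## 4 Theoretical Cost of Mixed-Language Ranking

### 4.1 Defining the cost

Let $d_k(Z,L)$ be the least dimensionality of a non-degenerate space for $L$ languages that has monolingual structure and is aligned to depth $k$. Bafna et al. prove that $d_1(Z,L)\le D_Z+O(\log L)$ when $Z$ has a fixed resolution and $\gamma_X$ is close enough to $1$. In what follows, implied constants depend at most on $\gamma_X$.

### 4.2 Theorems

For $1\le k\le N$, put
$$Q=\max\{1,\;N^{1/3}(k-1)^{2/3}\},\qquad\text{so that}\quad k-1\le Q\le N .$$

> **Theorem 1.** The maximum of $d_k(Z,L)$ over spaces $Z$ of $N$ concepts is $\Theta(N+Q\log L)$.

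We prove the sufficient and the necessary dimensionality separately.

> **Theorem 1.1.** Every $Z$ has $d_k(Z,L)=O(N+Q\log L)$.

> **Theorem 1.2.** For all $N$ and $k$, some tie-free $Z$ has $d_k(Z,L)=\Omega(N+Q\log L)$ for every $L\ge2$.

The space in Theorem 1.2 has $D_Z=N$. The next two results apply when $D_Z$ is as small as $O(\log N)$.

> **Theorem 2.** There is an absolute constant $c_0>0$ such that, for arbitrarily large $D$, some $Z\subset\mathbb R^D$ of resolution $0.96$ has $d_2(Z,2)\ge2^{c_0D}$ whenever $\tau\ge2^{-c_0D}$.

For the same $Z$ and $\gamma_X=0.99$, the vectors $\sqrt{0.99}\,z_c\oplus(\pm0.1)$ show that $d_1(Z,2)\le D+1$. Exponential growth is the worst possible: a fixed resolution forces $N=2^{O(D)}$, and Theorem 1.1 then applies.

Let $\omega_L$ be the expected maximum of $L$ independent standard Gaussians. It is standard that $\omega_L^2=\Theta(\log L)$ for $L\ge2$.

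> **Theorem 3.** Every tie-free $Z$ has $d_N(Z,L)=\Theta(N\log L)$. More precisely, let $B\ge1$ be an integer. Suppose that $X\subset\mathbb R^d$ is non-degenerate and that, in all languages,
> $$\operatorname{rank}_c(b)\ge\operatorname{rank}_c(a)+B\implies\langle x_{c,\ell},x_{a,m}\rangle\ge\langle x_{c,\ell},x_{b,m'}\rangle .$$
> Then $d\ge\tau N\omega_L^2/B$.

The last bound does not assume monolingual structure, and it allows any two concepts fewer than $B$ ranks apart to be misordered.

### 4.3 Proof of Theorem 1.1

We encode language by flipping the signs of coordinates. A concept never shares one of these coordinates with its near neighbours, so the flips leave those similarities unchanged. All other similarities can only decrease.

Let $T(c)=\{a\ne c:\operatorname{rank}_c(a)\le k\}$, so that $|T(c)|\le k-1$. Call $S\subseteq\mathcal C$ *independent* if $T(c)\cap S=\emptyset$ for all $c\in S$. Put $\varepsilon=\gamma_X/14$. The following lemma is proved in Appendix A.1.

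> **Lemma 1.** There are a set $V\subseteq\mathcal C$ with $|\mathcal C\setminus V|\le Q$, and $O(N)$ independent sets $S_i\subseteq V$ with weights $\lambda_i>0$ of sum $O(Q)$, such that the $V\times V$ matrix $K=\sum_i\lambda_i\mathbf 1_{S_i}\mathbf 1_{S_i}^\top$ satisfies
> $$K_{cc}\ge1-\varepsilon\quad(c\in V),\qquad K\preceq(1+\varepsilon)I+(\varepsilon/Q)J .$$

> **Lemma 2.** There are vectors $y_{c,\ell}$ in dimension $O(N+Q\log L)$ and a symmetric $N\times N$ matrix $K'$ such that:
>
> 1. $\langle y_{c,\ell},y_{a,m}\rangle\le K'_{ca}$, with equality if $\ell=m$ or $a\in T(c)$;
> 2. $|\langle y_{c,\ell},y_{c,m}\rangle|\le\varepsilon$ for $\ell\ne m$;
> 3. $K'_{cc}\ge1-\varepsilon$ for all $c$, and $K'\preceq(1+5\varepsilon)I+2\varepsilon J$.

*Proof.* Let $\beta=\varepsilon^2/(4\ln(L^2N/Q))$. Replace each $S_i$ by $\lceil\lambda_i/\beta\rceil$ copies that share its weight equally. This preserves $K$ and makes every weight at most $\beta$. Since $Q\ln(N/Q)\le N$, the number of sets is now $O(N+Q/\beta)=O(N+Q\log L)$.

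Choose independent uniform signs $\xi_{i,\ell}$. For $c\in V$, let $y_{c,\ell}$ have $i$-th coordinate $\sqrt{\lambda_i}\,\xi_{i,\ell}\mathbf 1[c\in S_i]$. Then
$$\langle y_{c,\ell},y_{a,m}\rangle=\sum_{i:\ c,a\in S_i}\lambda_i\,\xi_{i,\ell}\,\xi_{i,m}\le K_{ca}.$$
Equality holds if $\ell=m$. If $a\in T(c)$, both sides vanish.

For each $c\in V$ we have $\sum_{i:\,c\in S_i}\lambda_i^2\le\beta K_{cc}\le2\beta$. By Hoeffding's inequality and a union bound over pairs of languages, $c$ violates property 2 with probability at most $L^2e^{-\varepsilon^2/(4\beta)}=Q/N$. Fix signs with at most $Q$ violators, and remove the violators from $V$ to obtain $V'$.

At most $2Q$ concepts lie outside $V'$. Give each of them a private block of $O(\log L)$ new coordinates. Define its $L$ vectors to be unit vectors in that block with property 2; normalized random sign vectors suffice. Let $K'$ be the direct sum of $K$ restricted to $V'$ and the identity on $\mathcal C\setminus V'$. Properties 1 and 2 and the diagonal bound now hold. Finally, for $v\in\mathbb R^N$,
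$$v^\top K'v\le(1+\varepsilon)\|v\|^2+\frac\varepsilon Q\Big(\sum_{c\in V'}v_c\Big)^2,\qquad\Big(\sum_{c\in V'}v_c\Big)^2\le2\Big(\sum_{c\in\mathcal C}v_c\Big)^2+4Q\|v\|^2 .$$
Together these give property 3. ∎

**Multilingual space construction.** Let $G_Z$ be the Gram matrix of $Z$, and put
$$G=(1+9\varepsilon)I+2\varepsilon J+\varepsilon G_Z .$$
By property 3, $G-K'$ is positive semidefinite, so it is the Gram matrix of vectors $p_c\in\mathbb R^N$. Define
$$x_{c,\ell}=\frac{p_c\oplus y_{c,\ell}}{\sqrt{1+12\varepsilon}} .$$
These are unit vectors in dimension $O(N+Q\log L)$.

> **Lemma 3.** This space has monolingual structure, is aligned to depth $k$, and is non-degenerate.

*Proof.* For $a\ne c$, property 1 gives
$$(1+12\varepsilon)\langle x_{c,\ell},x_{a,m}\rangle\le2\varepsilon+\varepsilon\langle z_c,z_a\rangle<3\varepsilon.\tag{1}$$
The first inequality is an equality if $\ell=m$ or $a\in T(c)$. For $\ell\ne m$, property 2 and $1-\varepsilon\le K'_{cc}\le1+7\varepsilon$ give
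$$4\varepsilon\le(1+12\varepsilon)\langle x_{c,\ell},x_{c,m}\rangle\le14\varepsilon.\tag{2}$$

Equality in (1) for $\ell=m$ gives monolingual structure. Comparing (1) with (2) verifies Definition 2 for $a=c$. For $a\in T(c)$, use equality in (1) for $a$ and the inequality for $b$. All similarities between different points are below $14\varepsilon=\gamma_X$. ∎

This proves Theorem 1.1.

### 4.4 Proof of Theorem 1.2

We begin with two general lemmas. The first is proved in Appendix A.2.

> **Lemma 4.** Let $Y_1,\dots,Y_s\subset\mathbb R^d$ be finite sets, each with at least $\Lambda\ge2$ points at mutual squared distance at least $2\tau$. If the set $\{\frac1s\sum_iy_i:y_i\in Y_i\}$ has diameter $\rho$, then $d\ge4\tau\omega_\Lambda^2/\rho^2$.

The second says that a near tie in a ranking limits how far two concepts can share a language direction.

> **Lemma 5.** Let $X$ be aligned to depth $k$. Fix languages $\ell,m$ and put $w_c=x_{c,\ell}-x_{c,m}$. If $\operatorname{rank}_c(a)\le k$ and $\langle z_c,z_a\rangle>\langle z_c,z_b\rangle$, then
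> $$\langle w_c,w_a\rangle\le\langle x_{c,\ell},x_{a,\ell}-x_{b,\ell}\rangle+\langle x_{c,m},x_{a,m}-x_{b,m}\rangle .$$

*Proof.* Expand the left side. Then use $\langle x_{c,\ell},x_{a,m}\rangle>\langle x_{c,\ell},x_{b,\ell}\rangle$ and the same inequality with $\ell$ and $m$ exchanged. ∎

Lemma 4 applied to one concept gives $d=\Omega(\log L)$. This settles $N<16$, so assume $N\ge16$. Assume also $k\ge2$; we return to $k=1$ at the end.

**Concept space construction.** Put
$$n=\lfloor N/4\rfloor,\qquad r=\min\{k-1,n\},\qquad g=\lfloor(n/r)^{1/3}\rfloor,\qquad p=\lfloor n/g\rfloor .$$
Choose pairwise disjoint sets of concepts: $A_1,A_2$ of size $n$, *hubs* $H_1,\dots,H_g$ of size $r$, and *followers* $F_1,\dots,F_g$ of size $p$. Let $H=\bigcup_i H_i$, $F=\bigcup_i F_i$ and $M=H\cup F$. These sets fit in $\mathcal C$, because $|H|\le n$ and $n/2\le|F|\le n$. Since $(nr^2)^{1/3}=\Theta(Q)$,
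$$n,\quad|H|,\quad\sqrt{pr}\quad\text{are all }\Omega(Q).\tag{3}$$

Order the pairs of distinct concepts strictly, from most to least similar, so that the following classes appear in turn:

1. pairs in $A_1\times A_2$;
2. pairs in $F_i\times H_i$ for some $i$;
3. all other pairs inside $M$;
4. all remaining pairs.

A small off-diagonal perturbation of the identity matrix realizes this order as the Gram matrix of a tie-free space $Z$. For a follower in $F_i$, the hubs in $H_i$ occupy ranks $2,\dots,r+1$, all of which are at most $k$.

Let $X\subset\mathbb R^d$ satisfy the conditions at depth $k$. For nonempty $S\subseteq M$, let $x_{S,\ell}$ be the mean of $x_{c,\ell}$ over $c\in S$.

> **Lemma 6.** For each $\ell$ there is $t_\ell$ such that $\langle x_{a,\ell},x_{b,\ell}\rangle\in[t_\ell,t_\ell+2/n]$ for all distinct $a,b\in M$. Moreover, $d\ge|M|-5$, and for nonempty $S,S'\subseteq M$,
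> $$\|x_{S,\ell}-x_{S',\ell}\|^2\le6\big(1/|S|+1/|S'|\big).$$

*Proof.* Let $t_\ell$ and $t'_\ell$ be the least and greatest similarities between distinct concepts of $M$ in language $\ell$. By monolingual structure,
$$0\le\Big\|\sum_{a\in A_1}x_{a,\ell}-\sum_{a\in A_2}x_{a,\ell}\Big\|^2\le2n+2n(n-1)t_\ell-2n^2t'_\ell .$$
Hence $t'_\ell-t_\ell\le(1-t_\ell)/n\le2/n$.

The Gram matrix on $M$ is therefore $t_\ell J+(1-t_\ell)(I+E)$, where $0<1-t_\ell\le2$ and $E$ has entries in $[0,1/n]$. The Frobenius norm of $E$ is at most $2$. So $I+E$ has nullity at most $4$, which gives $d\ge|M|-5$. On vectors $v$ with zero sum, the quadratic form of the Gram matrix is at most $6\|v\|^2$. Take $v=\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$. ∎

The next lemma shows that a language offset common to all followers must be short. Write $\mu_\ell=x_{F,\ell}$.

> **Lemma 7.** For all languages $\ell,m$, we have $\|\mu_\ell-\mu_m\|^2=O(1/Q)$.

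*Proof.* Put $w_S=x_{S,\ell}-x_{S,m}$. By Lemma 6, $\|w_S-w_{S'}\|^2\le24(1/|S|+1/|S'|)$.

Apply Lemma 5 with $c\in F_i$, $a\in H_i$ and $b$ any other follower. With Lemma 6, it gives $\langle w_c,w_a\rangle\le4/n$. Averaging gives $\langle w_{F_i},w_{H_i}\rangle\le4/n$. Therefore
$$\langle w_F,w_H\rangle=\frac1g\sum_i\langle w_{F_i},w_{H_i}\rangle-\frac1g\sum_i\langle w_{F_i}-w_F,\,w_{H_i}-w_H\rangle\le\frac4n+\frac{48}{\sqrt{pr}} .$$
It follows that
$$\|w_F\|^2\le\|w_F-w_H\|^2+2\langle w_F,w_H\rangle\le\frac{24}{|F|}+\frac{24}{|H|}+\frac8n+\frac{96}{\sqrt{pr}} .$$
This is $O(1/Q)$ by (3). ∎

> **Lemma 8.** If $L\ge4$, then $d=\Omega(Q\log L)$.

*Proof.* Let $c\ne b$ be followers. For the query $x_{c,\ell}$, the point $x_{b,m}$ ranks below the hubs of $c$ in language $\ell$. The same holds with the roles of the two points exchanged. Hence
$$\langle x_{c,\ell},x_{b,m}\rangle\le\min\{t_\ell,t_m\}+2/n .$$
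Average over $b\in F$. The term $b=c$ adds at most $2/|F|$, so
$$\langle x_{c,\ell},\mu_m\rangle\le\min\{t_\ell,t_m\}+6/n .$$
On the other hand, $\|\mu_\ell\|^2\ge t_\ell$, so Lemma 7 gives
$$\langle\mu_\ell,\mu_m\rangle\ge\tfrac12(t_\ell+t_m)-O(1/Q).$$
The last two bounds imply $|t_\ell-t_m|=O(1/Q)$.

Put $t=t_1$ and $\mu=\mu_1$. We have shown that for some positive $\sigma=O(1/Q)$, all followers $c\ne b$ and all $\ell,m$,
$$\langle x_{c,\ell},x_{b,m}\rangle\le t+\sigma,\qquad\langle x_{c,\ell},\mu\rangle\le t+\sigma,\qquad\langle\mu_\ell,\mu\rangle\ge t-\sigma .$$
In particular, $\|\mu\|^2\le t+\sigma$.

Call $(c,\ell)$ *good* if $\langle x_{c,\ell},\mu\rangle\ge t-7\sigma$. The numbers $t+\sigma-\langle x_{c,\ell},\mu\rangle$ are nonnegative with mean at most $2\sigma$. By Markov's inequality, at least three quarters of the pairs are good. So $s\ge|F|/2$ followers have at least $L/2$ good languages each. For good pairs with $c\ne b$,
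$$\langle x_{c,\ell}-\mu,\,x_{b,m}-\mu\rangle\le(t+\sigma)-2(t-7\sigma)+(t+\sigma)=16\sigma .$$

Choose one good point for each of these $s$ followers. Their mean is within squared distance $4/s+16\sigma=O(1/Q)$ of $\mu$. Lemma 4 therefore applies with $\rho^2=O(1/Q)$ and $\Lambda=\lceil L/2\rceil$. ∎

Lemma 6 and $d\ge1$ give $d=\Omega(N)$, which also covers $L\le3$ because $Q\le N$. Together with Lemma 8, this proves Theorem 1.2 for $k\ge2$. For $k=1$, use the space built for $k=2$. Lemma 6 did not use alignment, so $d=\Omega(N+\log L)$. ∎

### 4.5 Proof of Theorem 2

We build a concept space on which every low-dimensional embedding is a polynomial map of low degree. Such a map gives positively correlated language directions to nearby concepts. Near ties at the second rank then contradict Lemma 5. All constants in this subsection are absolute.

Let $n$ be a large multiple of $10$. Put $s=\lfloor\alpha n\rfloor$ and $R=\sum_{j\le s}\binom nj\ge2^s$, where $\alpha>0$ is a constant small enough that $R^{10}\le e^{n/400}$. Put $P=R^5$. Let $\operatorname{agr}(u,v)$ count the positions at which two strings agree. The following lemma is proved in Appendix A.3.

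> **Lemma 9.** There is a set $W=\{u_1,v_1,\dots,u_P,v_P\}\subset\{\pm1\}^n$ such that $t_j:=\operatorname{agr}(u_j,v_j)/n\in[0.7,0.8]$, all other pairs agree in at most $0.55n$ positions, and every vector-valued polynomial $w$ of degree at most $s$ satisfies
> $$\frac1P\sum_j\langle w(u_j),w(v_j)\rangle\ge\frac{\|w(u_1)\|^2}{2R^2}.$$

**Concept space construction.** Encode a string as $\psi(u)=n^{-1/2}\bigoplus_h e_{u(h)}$, with one standard basis vector per symbol. Then $\langle\psi(u),\psi(v)\rangle=\operatorname{agr}(u,v)/n$. Below, $(g_u)$ and $(g_j)$ are families of $2^{O(n)}$ unit vectors in dimension $O(n)$ with pairwise similarities at most $1/2$. Random vectors provide such families.

A *block* has two parts, lying in orthogonal subspaces.

- The *words* are the vectors $\psi(u)$ for $u\in W$.
- The *grid* has, for each $u\in\mathbb Z_3^{0.9n}$, a row concept $\psi(u)\oplus\sqrt{0.1}\,g_u\oplus0$ and a column concept $\psi(u)\oplus0\oplus\sqrt{0.1}\,g_u$.

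These are unit vectors with pairwise similarities at most $0.95$.

For $0\le i\le R^3$, put $\eta_i=i/(100R^3)$ and $\theta_i(t)=\eta_i+(1-\eta_i)t$. For each $i\ge1$, form *copy $i$* of the block by the map $z\mapsto\sqrt{1-\eta_i}\,z\oplus\sqrt{\eta_i}$. This changes a similarity $t$ to $\theta_i(t)$. Using $O(n)$ new coordinates, add to this copy a *decoy* $b_j$ for each $j\le P$:
$$z_{b_j}=t'z_{u_j}\oplus\sqrt{1-t'^2}\,g_j,\qquad t'=\theta_{i-1}(t_j).$$
A decoy has similarity at most $0.81$ with any non-decoy. By Cauchy–Schwarz, it has similarity at most $0.56$ with any other decoy.

Place the copies in $\mathbb R^D$, with $D=Cn$, under independent uniformly random rotations. There are $2^{O(n)}$ vectors, and two from different copies have similarity above $1/2$ with probability at most $e^{-D/8}$. For a large constant $C$, we can therefore fix rotations for which this never happens.

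The resulting space $Z$ has resolution $0.96$. In copy $i$, the word $u_j$ has similarity $\theta_i(t_j)\ge0.7$ with $v_j$, and the strictly smaller similarity $\theta_{i-1}(t_j)$ with $b_j$. Its similarity with every other concept is at most $0.56$. Hence $\operatorname{rank}_{u_j}(v_j)=2$.

Suppose that a bilingual space of dimension $d<2^s$ satisfies the conditions at depth $2$.

> **Lemma 10.** In each copy and each language $\ell$, the map $u\mapsto x_{u,\ell}$ agrees on $W$ with a polynomial of degree less than $s$.

*Proof.* In copy $i$, put $\phi(h)=f_\ell(\theta_i(h/n))$. The matrix of similarities between row and column concepts has entries $\phi(\operatorname{agr}(u,v))$ and rank at most $d$. It is a convolution matrix on $\mathbb Z_3^{0.9n}$. Its rank is therefore the number of nonzero Fourier coefficients of $u\mapsto\phi(\operatorname{agr}(u,0))$.

This function is invariant under permuting and negating coordinates. All characters of Hamming weight $j$ thus have the same coefficient, and there are at least $2^j$ of them. Since $d<2^s$, only weights $j<s$ occur.

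If $\operatorname{agr}(u,0)=h$, the sum at $u$ of the characters of weight $j$ is the coefficient of $\zeta^j$ in $(1+2\zeta)^h(1-\zeta)^{0.9n-h}$. This is a polynomial in $h$ of degree at most $j$. So $\phi$ agrees on $\{0,\dots,0.9n\}$ with a polynomial $\pi$ of degree less than $s$.

Distinct words agree in at most $0.8n$ positions. The Gram matrix of $(x_{u,\ell})_{u\in W}$ is therefore
$$\Pi+(1-\pi(n))I,\qquad\Pi_{uv}=\pi\big((n+\langle u,v\rangle)/2\big).$$
Each column of $\Pi$ is a polynomial in $u$ of degree less than $s$, so $\Pi$ has rank at most $R$. If $\pi(n)\ne1$, then $2P\le R+d\le2R$, which is false. Hence the Gram matrix equals $\Pi$. Each coordinate function of a family of vectors lies in the column space of its Gram matrix, which proves the claim. ∎

For fixed $j$ and $\ell$, the gaps $f_\ell(\theta_i(t_j))-f_\ell(\theta_{i-1}(t_j))$ telescope over $i$ to at most $2$. So some copy $i$ satisfies
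$$\frac1P\sum_j\sum_{\ell=1}^2\big[f_\ell(\theta_i(t_j))-f_\ell(\theta_{i-1}(t_j))\big]\le\frac4{R^3}.$$
In this copy, $w(u)=x_{u,1}-x_{u,2}$ is a polynomial of degree less than $s$ by Lemma 10. Non-degeneracy gives $\|w(u_1)\|^2>2\tau$. Apply Lemma 9, and then Lemma 5 with $(c,a,b)=(u_j,v_j,b_j)$:
$$\frac\tau{R^2}<\frac1P\sum_j\langle w(u_j),w(v_j)\rangle\le\frac4{R^3}.$$
Thus $\tau<4\cdot2^{-s}$. In other words, $d_2(Z,2)\ge2^s$ whenever $\tau\ge4\cdot2^{-s}$. For large $n$, Theorem 2 follows with $c_0=\alpha/(2C)$. ∎

### 4.6 Proof of Theorem 3

Fix a query $x=x_{c,\ell}$. For each concept $a$, take the smallest interval containing the $L$ numbers $\langle x,x_{a,m}\rangle$. Concepts whose ranks are congruent modulo $B$ have intervals with disjoint interiors in $[-1,1]$. So the $N$ intervals have total length at most $2B$.

For any assignments of languages $m(a)$ and $m'(a)$, put
$$w=\frac1N\sum_a\big(x_{a,m(a)}-x_{a,m'(a)}\big).$$
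The bound on total length gives $|\langle x,w\rangle|\le2B/N$ for every $x\in X$. Since $w$ is itself a difference of two means of points of $X$, we get $\|w\|^2\le4B/N$.

Lemma 4, applied to the $N$ sets of translations, now gives $d\ge\tau N\omega_L^2/B$. Alignment to depth $N$ allows $B=1$, and Theorem 1.1 supplies the matching upper bound. ∎

**Ranking 7000 languages.** The $30$-dimensional offsets of Bafna et al. apply to concept spaces of resolution $0.9$, and their construction then has $\gamma_X=0.995$. A standard Gaussian exceeds $3.2$ with probability at least $0.00068$. The maximum of $7000$ therefore exceeds $3.2$ with probability at least $0.991$, and its expected negative part is below $2^{-6999}$. Hence $\omega_{7000}^2>10$. At the same resolution, Theorem 3 gives $d_N(Z,7000)>N/20$ for every tie-free $Z$.

## 5 Conclusion

The two conditions of perfect multilinguality leave most of a mixed-language ranking unconstrained, and their low cost depends on this freedom. Requiring one more correct rank raises the worst-case coefficient of $\log L$ from a constant to $N^{1/3}$, and can raise the dimensionality exponentially. Requiring the full ranking costs, up to a constant, as much as giving every concept its own language offsets. At a fixed resolution, any embedding of a tie-free concept space in $o(N\log L)$ dimensions must misorder some mixed-language results.

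## Limitations

**Fixed resolution.** Like the lower bound of Bafna et al., our bounds rely on translations being distinguishable at a fixed resolution. If $\tau$ is much smaller than every nonzero similarity gap of $Z$, short language offsets are aligned to full depth. For a fixed $Z$, growth in $L$ remains logarithmic at every depth, so our results are consistent with their theorem.

**Small depths.** Theorems 1.2 and 2 are worst-case statements, and Theorem 2 uses the fact that Definition 1 preserves ties exactly. For $k\ge2$, the term $Q\log L$ exceeds $N$ only when $\log L$ is of order at least $(N/k)^{2/3}$. We have not determined the joint dependence on $D_Z$, $N$ and $L$ at small depths, and we report no experiments on trained models.

## Appendix A Proof details

### A.1 Colouring bound for sufficient dimensionality

We prove Lemma 1 using two published results.

- **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Let $Y$ be a square-integrable vector-valued function of independent variables. Let $Y^{(a)}$ be its value after variable $a$ is resampled. Then $\mathbb E\|Y-\mathbb EY\|^2\le\frac12\sum_a\mathbb E\|Y-Y^{(a)}\|^2$.
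- **Spectral sparsification** (Batson et al., 2012, Theorem 3.1, after a change of basis on the span). For finitely many $y_i\in\mathbb R^n$ and $\delta\in(0,1)$, there are scalars $s_i\ge0$, of which $O(n/\delta^2)$ are nonzero, with $\sum_i y_iy_i^\top\preceq\sum_i s_iy_iy_i^\top\preceq(1+\delta)\sum_i y_iy_i^\top$.

**Proof sketch.** Set aside the few concepts that are near neighbours of very many others. Colour the rest at random, and delete any concept that shares a colour with one of its near neighbours. The surviving colour classes are independent sets. Recolouring one concept changes them little, which bounds $K$. Sparsification then reduces the number of sets.

*Proof of Lemma 1.* Put $r=k-1$ and $\Delta=Nr/Q$. At most $Q$ concepts belong to more than $\Delta$ of the sets $T(c)$. Let $V$ consist of all the others.

For $c\in V$, enlarge $T(c)\cap V$ to a set $T'(c)$ of size exactly $r$ by adding dummy elements private to $c$. Since $\Delta\ge r$, every element, including each dummy, belongs to at most $\Delta$ of the sets $T'(c)$.

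Let $\delta\in(0,1)$ be small in terms of $\varepsilon$, and put $q=\lceil Q/\delta\rceil$. Since $r\le Q$ and $Nr^2\le Q^3$,
$$r/q\le\delta,\qquad r\Delta/q^2\le\delta^2 .$$
Give each element of $V$ and each dummy an independent uniform colour $h(\cdot)\in\{1,\dots,q\}$. A concept $c\in V$ *survives* if no element of $T'(c)$ has its colour. Whatever its colour, $c$ survives with probability $(1-1/q)^r\ge1-\delta$. The survivors of each colour form an independent set.

Let $\lambda_S$ be the expected number of colours whose set of survivors is $S$, and put $K_0=\sum_S\lambda_S\mathbf 1_S\mathbf 1_S^\top$. Then $\sum_S\lambda_S=q$ and $(K_0)_{cc}\ge1-\delta$. For $v\in\mathbb R^V$,
$$v^\top K_0v=\mathbb E\|Y\|^2,\qquad Y=\sum_{c\in V}v_c\,\mathbf 1[c\text{ survives}]\,e_{h(c)}\in\mathbb R^q .$$
Every coordinate of $\mathbb EY$ equals $q^{-1}(1-1/q)^r\sum_cv_c$. Hence $\|\mathbb EY\|^2\le(\delta/Q)(\sum_cv_c)^2$.

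Now resample the colour of an element $a$, and write $Y-Y^{(a)}=U_a+W_a$. Here $U_a$ is the change in the term $c=a$. It satisfies $\|U_a\|^2\le2v_a^2$, and it is zero for a dummy. The vector $W_a$ collects the changes in the terms with $a\in T'(c)$. Such a term changes only if $h(c)$ is the old or the new colour of $a$. Therefore
$$\mathbb E\|W_a\|^2\le2\,\mathbb E\Big(\sum_{c:\,a\in T'(c)}|v_c|\,\mathbf 1[h(c)=1]\Big)^2\le2\Big(\frac1q+\frac\Delta{q^2}\Big)\sum_{c:\,a\in T'(c)}v_c^2 .$$
Summing over $a$ counts each $c$ exactly $r$ times, so $\sum_a\mathbb E\|W_a\|^2\le4\delta\|v\|^2$. The Efron–Stein and triangle inequalities give $\mathbb E\|Y-\mathbb EY\|^2\le(1+\sqrt{2\delta})^2\|v\|^2$. Thus
$$K_0\preceq(1+\sqrt{2\delta})^2I+(\delta/Q)J .$$

Finally, apply spectral sparsification to the vectors $\sqrt{\lambda_S}\,(\mathbf 1_S\oplus1)\in\mathbb R^{|V|+1}$. It leaves $O(N/\delta^2)$ reweighted sets. The first $|V|$ coordinates give $K_0\preceq K\preceq(1+\delta)K_0$. The last coordinate shows that the total weight is at most $(1+\delta)q=O(Q)$. For small enough $\delta$, these are the required bounds. ∎

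### A.2 Gaussian bound for necessary dimensionality

We use the **Sudakov–Fernique inequality** (Vershynin, 2018, Theorem 7.2.11). If centred Gaussian vectors $U,U'$ satisfy $\mathbb E(U_a-U_b)^2\ge\mathbb E(U'_a-U'_b)^2$ for all $a,b$, then $\mathbb E\max_aU_a\ge\mathbb E\max_aU'_a$.

*Proof of Lemma 4.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Comparison with independent Gaussians of variance $\tau$ gives $\mathbb E\max_{y\in Y_i}\langle\xi,y\rangle\ge\sqrt\tau\,\omega_\Lambda$ for each $i$.

Let $\overline Y$ be the set of means. Each summand can be maximized separately, so the same bound holds for $\overline Y$. By the symmetry of $\xi$,
$$2\sqrt\tau\,\omega_\Lambda\le\mathbb E\max_{y,y'\in\overline Y}\langle\xi,y-y'\rangle\le\rho\,\mathbb E\|\xi\|\le\rho\sqrt d .$$
Squaring proves the lemma. ∎

### A.3 Correlated words

*Proof of Lemma 9.* Draw the $P$ pairs independently. In each pair, $u_j$ is uniform, and $v_j$ is obtained by flipping each sign of $u_j$ independently with probability $1/4$. The expected fraction of agreements is $3/4$ within a pair and $1/2$ otherwise. By Hoeffding's inequality, all these fractions are within $0.05$ of their expectations, except with probability at most $4P^2e^{-n/200}\le4e^{-n/400}$.

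For $S\subseteq\{1,\dots,n\}$ with $|S|\le s$, let $\chi_S(u)=\prod_{h\in S}u(h)$. Define the $R\times R$ matrix
$$\Gamma_{SS'}=\frac1P\sum_j\chi_S(u_j)\chi_{S'}(v_j).$$
Its expectation is diagonal, with entries $2^{-|S|}\ge1/R$. Each entry of $\Gamma$ has variance at most $1/P$. By Markov's inequality, $\Gamma-\mathbb E\Gamma$ has Frobenius norm at most $1/(2R)$, except with probability at most $4R^4/P=4/R$. For large $n$, fix an outcome satisfying both conclusions.

On $\{\pm1\}^n$, a polynomial of degree at most $s$ has the form $w=\sum_{|S|\le s}\widehat w_S\chi_S$. Then
$$\frac1P\sum_j\langle w(u_j),w(v_j)\rangle=\sum_{S,S'}\Gamma_{SS'}\langle\widehat w_S,\widehat w_{S'}\rangle\ge\frac1{2R}\sum_S\|\widehat w_S\|^2\ge\frac{\|w(u_1)\|^2}{2R^2},$$
where the last step is Cauchy–Schwarz. ∎
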